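# Tight Bounds on Unweighted Least-Squares Queries for Wasserstein Distributionally Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearized proximal ADMM (LP-ADMM) of Li, Huang and So reduces Wasserstein distributionally robust logistic regression (DRLR) to a sequence of norm-constrained least-squares problems with one fixed matrix. We determine how accurate any algorithm can be after $K$ such solves or matrix–vector products. The worst case is over all datasets with $N$ samples and $n$ features, with no bound on the size of the features. Let $\theta=\epsilon/\kappa$ be the ratio of the Wasserstein radius to the label cost. For $0<\theta\le 1/10$ and $K\le c\min\{n,N/\log^2N\}$, the optimal error is, up to absolute constants,
$$\min\Big\{1,\ \frac{R^2}{K^2}+\frac{GR}{K}\Big\},\qquad R=\sqrt{N/K}+\frac1\theta,\qquad G=\min\big\{\sqrt\theta,\ \theta\sqrt{N/K}\big\}.$$
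For fixed $\theta$ this has order $\min\{1,\sqrt N/K^{3/2}\}$. The lower bound holds for randomized algorithms and every transport norm. A deterministic cutting-plane method attains it when only queries are counted. For fixed $\theta$, that method reaches any fixed accuracy with $\mathcal O(N^{1/3})$ solves. LP-ADMM, started at zero with a penalty covered by its convergence theorem, can need $\Omega(N)$.

## 1 Introduction

Wasserstein distributionally robust learning protects a classifier against perturbations of both features and labels. For logistic regression, the robust problem has an exact convex reformulation [2], for which Li, Huang and So [1] gave the first specialized first-order method. Later algorithms use variance-reduced min–max optimization [3] or worst-case-distribution oracles [4]. These works provide upper bounds and leave open how much faster one could go.

The reformulation is
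$$\Omega^*=\min_{\|\beta\|_*\le\lambda}\Omega(\lambda,\beta),\qquad \Omega(\lambda,\beta)=\lambda\epsilon+\frac1N\sum_{i=1}^N\Big(h\big((Z\beta)_i\big)+\big((Z\beta)_i-\lambda\kappa\big)_+\Big).\tag{1.1}$$
Here $h(t)=\log(1+e^{-t})$, and the rows of $Z\in\mathbb R^{N\times n}$ are the feature vectors multiplied by their labels. The norm $\|\cdot\|_*$ is dual to the transport norm, $\epsilon>0$ is the radius, and $\kappa$ is the cost of flipping a label. We call the entries of $Z\beta$ margins.

LP-ADMM has an $\mathcal O(1/K)$ rate for each fixed $\lambda$, with a data-dependent constant. It touches the data only through the problem
$$\min_{\|\beta\|_*\le\lambda}\|Z\beta-v\|_2^2,\tag{1.2}$$
which is problem (C) in [1]. All its other steps are coordinatewise. We therefore ask for the smallest worst-case error $\mathcal E_K$ achievable with $K$ calls to (1.2), allowing products with $Z$ and $Z^T$ as well.

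Put $\theta=\epsilon/\kappa$ and, for real $k>0$, define
$$R(k)=\sqrt{\frac Nk}+\frac1\theta,\qquad G(k)=\min\Big\{\sqrt\theta,\ \theta\sqrt{\frac Nk}\Big\},\qquad E(k)=\frac{R(k)^2}{k^2}+\frac{G(k)R(k)}{k}.$$
Theorems 3.4 and 4.3 show that, with absolute constants,
$$\mathcal E_K\asymp\min\{1,E(K)\}\qquad\text{if }0<\theta\le\tfrac1{10}\text{ and }1\le K\le c\min\{n,N/\log^2N\}.\tag{1.3}$$
Within this range there are three consequences.

- For fixed $\theta$, the optimal error has order $\min\{1,\sqrt N/K^{3/2}\}$. The exponent of $K$ can thus be improved, but no rate is independent of the sample size.
- A small constant accuracy takes $\Theta(N^{1/3}+\kappa/\epsilon)$ queries. The scale $1/\epsilon$ of the search interval for $\lambda$ in [1] therefore enters the complexity.
- The difficulty is not monotone in $\kappa$. For $K=\sqrt N$, the error has order $N^{-1/4}$, $N^{-3/8}$ and $1$ when $\kappa/\epsilon$ equals $10$, $N^{1/4}$ and $N^{1/2}$, respectively.

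We also show that the case $\kappa=\infty$, which is norm-regularized logistic regression, needs $\Omega(\min\{n,N\})$ queries for constant accuracy. As in [1], none of these statements assumes bounded features.

To our knowledge, these are the first lower bounds for DRLR against algorithms that can solve (1.2). The known $\Omega(1/K)$ bounds for splitting methods [5, 6] let the adversary design the component functions, whereas here the loss is fixed and known. The count $N^{1/3}\delta^{-2/3}$ for accuracy $\delta$ is familiar as an upper bound from work on electrical flows [7, 8]. Ene and Vladu [9] solve $\ell_1$ regression with $\tilde{\mathcal O}(N^{1/3}\delta^{-2/3}+\delta^{-2})$ *reweighted* solves. Our method does not reweight, and it permits an arbitrary norm constraint. The closest lower bounds concern simplex-based matrix games, where $\tilde\Theta(\delta^{-2/3})$ matrix–vector products are optimal [10, 11], even with randomization [12]. Those results allow no least-squares solves and are tight up to logarithmic factors.

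Our lower bound uses the principle that adaptive queries leave a fresh random block of the matrix [13]. Like [12], it uses a homogeneous coordinate and pairs of opposite rows to detect a Euclidean residual. We hide a subspace whose dimension the algorithm cannot determine, and embed it in data for which (1.2) is no stronger than two products.

Our upper bound combines the center-of-gravity method [17], cuts generated by splitting steps [18], and the certificate viewpoint of [19]. Recent work shows that first-order methods can exploit an $\ell_1$ bound on the solution under Euclidean regularity [14, 15, 16]. We use the same phenomenon, and avoid logarithmic losses by taking centers of gravity under a Laplace–Gaussian measure. The treatment of Laplace variables as Gaussian mixtures follows [20].

## 2 Preliminaries

**Definition 2.1 (Query model).** An algorithm knows $N,n,\epsilon,\kappa$ and the norm. A query is a product $Z\beta$, a product $Z^Tv$, or a solve of (1.2) for a chosen $(\lambda,v)$. A solve returns the minimizer $\beta$ of least Euclidean norm, together with $Z\beta$. All other computation is free.

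The error $\mathcal E_K$ is the infimum of those $\delta$ for which some randomized algorithm, with at most $K$ queries, returns a feasible pair with $\Omega(\lambda,\beta)\le\Omega^*+\delta$ with probability at least $1/2$ for every $Z\in\mathbb R^{N\times n}$.

**Assumption 2.2.** We have $0<\theta\le1/10$.

This is in force except in Theorem 4.3(b). Both parameter choices in the experiments of [1] satisfy it.

We use the variables $b=\kappa\lambda$ and $\mu=Z\beta$, which range over the convex cone $\mathcal C=\{(\kappa\lambda,Z\beta):\|\beta\|_*\le\lambda\}$. Then $N\Omega=\Phi$, where
$$\Phi(b,\mu)=N\theta b+\sum_{i=1}^N\big(h(\mu_i)+(\mu_i-b)_+\big).$$
The subgradients of $\Phi$ at $(b,\mu)$ are
$$\big(N\theta-\mathbf 1^T\pi,\ h'(\mu)+\pi\big),\qquad \pi_i\in\partial(\cdot)_+(\mu_i-b)\subseteq[0,1],\tag{2.1}$$
with $h'$ applied coordinatewise. Since $\Omega\ge\lambda\epsilon$, a minimizer $(b^*,\mu^*)$ over $\mathcal C$ exists. Its value satisfies $\Phi^*\le\Phi(0,0)=N\log2$.

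We use three classical results.

- **(F1)** Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ [21].
- **(F2)** Centered jointly Gaussian variables satisfy $\Pr(|X_j|\le t_j\ \forall j)\ge\prod_j\Pr(|X_j|\le t_j)$ [22].
- **(F3)** There is an absolute $c_0>0$ such that, for every $m$, some $W\in\mathbb R^{2m\times m}$ with orthonormal columns satisfies $\|Wz\|_1\ge c_0\sqrt{2m}\,\|z\|_2$ for all $z$ [23].

## 3 Cutting-Plane Framework and Its Convergence Analysis

We first record what is known about the solution before any query is made.

**Proposition 3.1.** *The following hold for every $Z$.*

*(a) We have $\theta b^*\le\log 2$, and $\mu^*=\mu'+\mu''$ with $\|\mu'\|_1\le N$ and $\|\mu''\|_2\le\sqrt N/\theta$.*

*(b) Every $(b,\mu)\in\mathcal C$ satisfies $2\|h'(\mu)-h'(\mu^*)\|_2^2\le\Phi(b,\mu)-\Phi^*$.*

*Proof.* For (a), note that $h(t)+(t-b)_+\ge\operatorname{dist}(t,[0,b])$. Let $\mu''$ be the projection of $\mu^*$ onto $[0,b^*]^N$. Then $N\theta b^*+\|\mu'\|_1\le\Phi^*\le N\log2$, which gives the three bounds.

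For (b), $h$ is convex and $h'$ is $\frac14$-Lipschitz, so
$$h(t)\ge h(t^*)+h'(t^*)(t-t^*)+2\big(h'(t)-h'(t^*)\big)^2.$$
Sum over the samples and add the subgradient inequality for the other terms of $\Phi$. Choose the subgradient that certifies optimality over $\mathcal C$, so that the linear terms have a nonnegative sum. ∎

Our method runs in stages, each of which halves a bound on the optimality gap. An iteration performs one Douglas–Rachford step and uses the result as a cut in both $b$ and the splitting variable $p$. No outer search over $\lambda$ is needed.

Below, $Y\in\mathbb R^N$ has independent coordinates with density $\frac12e^{-|t|}$, and $Y'\sim\mathcal N(0,I_N)$ is independent of $Y$. Note that $E$ decreases continuously and strictly from $\infty$ to $0$.

> **Algorithm 1: One stage.**
>
> **Input:** $\Delta\in(0,\frac12]$ and $(b_0,u_0)\in\mathcal C$.
>
> Let $k$ solve $E(k)=\Delta$. Set $\tau=R(k)\sqrt{N/k}$, $\sigma=18\tau^2/(N\Delta)$ and $T=\lceil6400k\rceil$.
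>
> Let $\mathsf P$ be the law of $(b,p)$, where $b$ is uniform on $(0,1/\theta)$ and, independently, $p=\sigma h'(u_0)+\tau(Y+Y')$. Set $\mathcal S_0=(0,1/\theta)\times\mathbb R^N$.
>
> **For** $j=1,\dots,T$, stopping early if $\mathsf P(\mathcal S_{j-1})=0$:
>
> 1. Let $(b_j,p_j)$ be the mean of $\mathsf P$ conditioned on $\mathcal S_{j-1}$.
> 2. Compute $y_j=\arg\min_y\{\Phi(b_j,y)+\|y-p_j\|_2^2/(2\sigma)\}$. Set $s_j=(p_j-y_j)/\sigma$ and $\alpha_j=N\theta-\mathbf 1^T(s_j-h'(y_j))$.
> 3. Solve (1.2) with $\lambda=b_j/\kappa$ and $v=v_j:=2y_j-p_j$, obtaining $u_j=Z\beta_j$.
> 4. Set $g_j=y_j-u_j$, $\eta_j=\sigma\alpha_j-\langle v_j-u_j,u_j\rangle/b_j$, and
> $$\mathcal S_j=\{(b,p)\in\mathcal S_{j-1}:\ \eta_j(b_j-b)+\langle g_j,p_j-p\rangle>0\}.$$
>
> **Output:** a minimizer $(\hat b,\hat\mu)$ of $\Phi$ over $\mathcal H=\operatorname{conv}\{(b_j,u_j):j\ge0\}+\mathbb R_+\times\{0\}$.

The output lies in $\mathcal C$, and the same convex combination of the $\beta_j$ gives a feasible $\beta$. The analysis rests on the following estimate, proved in Appendix A.

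**Lemma 3.2.** *For any $g_1,\dots,g_T,z',z''\in\mathbb R^N$,*
$$\Pr\big(|\langle g_j,Y+Y'-z'-z''\rangle|\le6\|g_j\|_2\ \ \forall j\big)\ge\exp\big(-\|z'\|_1-\tfrac12\|z''\|_2^2-T/6\big).$$

**Proposition 3.3.** *If $\Phi(b_0,u_0)\le\Phi^*+2N\Delta$, then $\Phi(\hat b,\hat\mu)\le\Phi^*+N\Delta$.*

*Proof.* Suppose that $\hat\Phi:=\Phi(\hat b,\hat\mu)>\Phi^*+N\Delta$. We show that too much mass survives the cuts.

**Step 1: A dual certificate.** By optimality over $\mathcal H$, there is a subgradient $(\hat\alpha,w)$ at $(\hat b,\hat\mu)$ whose affine minorant $\ell\le\Phi$ satisfies $\ell\ge\hat\Phi$ on $\mathcal H$. Since $\mathcal H$ is closed under increasing $b$, we have $\hat\alpha\ge0$. By (2.1),
$$w=h'(\hat\mu)+\pi,\qquad \|\pi\|_2^2\le\|\pi\|_1\le N\theta.\tag{3.1}$$
Put $p^\circ=\mu^*+\sigma w$ and $I=(b^*,b^*+\Delta/(2\theta)]$. Proposition 3.1(a) gives $I\subset(0,1/\theta)$. For $b'\in I$, we have $(b',\mu^*)\in\mathcal C$ and $\Phi(b',\mu^*)\le\Phi^*+N\Delta/2$.

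**Step 2: Every cut retains $I\times\{p^\circ\}$ with a margin.** Fix $b'\in I$ and an iteration, and drop the index $j$. By (2.1), $(\alpha,s)\in\partial\Phi(b,y)$. Also $\Phi(b,y)\ge\ell(b,u)+\langle w,g\rangle\ge\hat\Phi+\langle w,g\rangle$. Hence
$$\frac{N\Delta}2+\langle w,g\rangle<\Phi(b,y)-\Phi(b',\mu^*)\le\alpha(b-b')+\langle s,y-\mu^*\rangle.\tag{3.2}$$
The point $u$ is the projection of $v$ onto $\{\mu:(b,\mu)\in\mathcal C\}$, and this set contains $(b/b')\mu^*$. Writing $q=v-u=g-\sigma s$, we get $\langle q,\mu^*\rangle\le(b'/b)\langle q,u\rangle$. Equivalently,
$$0\le\langle q,u-\mu^*\rangle-\frac{\langle q,u\rangle}{b}(b-b').\tag{3.3}$$
Add $\sigma$ times (3.2) to (3.3), and use the identity
$$\sigma\langle s,y-\mu^*\rangle+\langle q,u-\mu^*\rangle=\langle g,p-\mu^*\rangle-\|g\|_2^2.$$
Since $\sigma N\Delta/2=9\tau^2$, we obtain
$$\eta(b-b')+\langle g,p-p^\circ\rangle>9\tau^2+\|g\|_2^2\ge6\tau\|g\|_2.$$
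Thus the final localization set contains
$$I\times\{p':|\langle g_j,p'-p^\circ\rangle|\le6\tau\|g_j\|_2\ \ \forall j\}.\tag{3.4}$$

**Step 3: The set (3.4) is large.** Write $R=R(k)$ and $G=G(k)$. From $E(k)=\Delta$ we have $R\le k\sqrt\Delta$ and $GR\le k\Delta$. Also $\sigma/\tau=18R/(\Delta\sqrt{kN})$. Decompose
$$p^\circ-\sigma h'(u_0)=\mu'+\mu''+\sigma\big(h'(\hat\mu)-h'(u_0)\big)+\sigma\pi.$$
Both the input and the output have gap at most $2N\Delta$. Proposition 3.1 therefore gives
$$\frac{\|\mu'\|_1}\tau\le k,\qquad\frac{\|\mu''\|_2}\tau\le\sqrt k,\qquad\frac\sigma\tau\|h'(\hat\mu)-h'(u_0)\|_2\le\frac\sigma\tau\cdot2\sqrt{N\Delta}\le36\sqrt k.$$
If $G=\sqrt\theta$, then (3.1) gives $(\sigma/\tau)\|\pi\|_2\le18\sqrt k$. If $G=\theta\sqrt{N/k}$, it gives $(\sigma/\tau)\|\pi\|_1\le18k$. In either case,
$$p^\circ-\sigma h'(u_0)=\tau(z'+z''),\qquad\|z'\|_1\le19k,\qquad\|z''\|_2\le55\sqrt k.$$
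The interval $I$ has probability $\Delta/2\ge k^{-2}\ge e^{-2k}$. By Lemma 3.2, the set (3.4) has probability at least $e^{-1534k-T/6}$. In particular, the loop did not stop early.

On the other hand, $\mathsf P$ is log-concave, and so is its restriction to any convex set. By (F1), $\mathsf P(\mathcal S_T)\le(1-1/e)^T\le e^{-0.45T}$. It follows that $T/4\le1534k$, contradicting $T\ge6400k$. ∎

**Theorem 3.4.** *Under Assumption 2.2, for every norm and all $N,n,K\ge1$, a deterministic algorithm using at most $K$ solves of (1.2) returns a feasible pair with*
$$\Omega(\lambda,\beta)-\Omega^*\le C\min\{1,E(K)\},$$
*where $C$ is an absolute constant.*

*Proof.* Let $\bar k=K/32000$. Start from $(0,0)$, whose error is at most $\log2$. Run Algorithm 1 with $\Delta_i=2^{-i}$, $i=1,2,\dots$, as long as $\Delta_i\ge E(\bar k)$. By Proposition 3.3, the final error is at most $\min\{1,2E(\bar k)\}$. This also holds if no stage is run.

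The functions $\sqrt k\,R(k)$ and $\sqrt k\,G(k)$ are nondecreasing, so $k^3E(k)$ is nondecreasing. The stage parameters thus satisfy $k_{i+1}\ge2^{1/3}k_i$, as well as $1\le k_i\le\bar k$. The number of solves is at most $6401\bar k/(1-2^{-1/3})\le K$. Finally, $E(\bar k)\le32000^3E(K)$. ∎

**Remark 3.5.** Theorem 3.4 concerns queries. The constants are not optimized, and we make no claim about the cost of computing centers of gravity.

## 4 Hard Instances for DRLR and Their Analysis

The hard instances hide a subspace. Write $z\in\mathbb R^{2m+1}$ as $(z_0,z_1,z_2)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *Let $m\ge100$, and let $U$ be uniformly distributed among $(2m+1)\times(m+1)$ matrices with orthonormal columns.*

*(a) With probability at least $0.92$, the range of $U$ contains a vector $z^*=(1,0,z_2^*)$ with $\|z_2^*\|_2\le10\sqrt m$.*

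*(b) Suppose a randomized algorithm makes at most $m/100-1$ products with $U$ or $U^T$ and outputs $x$. With probability at least $0.82$, the vector $z=Ux$ satisfies $|z_0|\le10\sqrt m\,\|z_1\|_2$.*

We now build data whose loss rewards $z_0$, penalizes $z_1$, and is nearly indifferent to $z_2$. Let $m=400K$, and assume $n\ge2m+1$ and $N\ge400m$. In this section, $R=R(K)$ and $G=G(K)$.

Take $W$ from (F3) and complete it to an orthogonal matrix $[W,W_\perp]$. For $M$ divisible by $4m$, define the isometry
$$D_M:\mathbb R^{2m}\to\mathbb R^M,\qquad D_My=\sqrt{2m/M}\,(y,-y,\dots,y,-y).$$
For every $z\in\mathbb R^m$,
$$\|D_MWz\|_1\ge c_0\sqrt M\,\|z\|_2,\qquad\min_\xi\|D_M(Wz+W_\perp\xi)\|_\infty\le\frac{\|z\|_2}{c_0\sqrt M}.\tag{4.1}$$
The first inequality is (F3). The second is its dual form, a Kashin representation [24]. Indeed, $W^T[-1,1]^{2m}$ has support function $\|W\cdot\|_1$, so it contains the Euclidean ball of radius $c_0\sqrt{2m}$.

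Set $B=1/(10\theta)\ge1$, $N_1=4m\lceil\theta N/(2m)\rceil$ and $N_2=4m\lfloor N/(400m)\rfloor$. The remaining parameters depend on which term of $R$ is larger.

- **Case I** ($\sqrt{N/K}\ge1/\theta$): $N_3=4m$, $S=N/(100N_3)$, $\varsigma=-1$, $\omega=1/100$.
- **Case II** ($\sqrt{N/K}<1/\theta$): $N_3=N_2$, $S=B/2$, $\varsigma=+1$, $\omega=0$.

Let $N_4=N-N_1-N_2-N_3$. Direct substitution gives
$$2\theta N\le N_1\le2\theta N+4m,\quad\frac N{200}\le N_2\le\frac N{100},\quad N_4\ge0.77N,\quad S\ge S\sqrt{\frac{N_3}N}\ge\frac R{8000}.\tag{4.2}$$

Put $L=c_0S\sqrt{N_3}/(20\sqrt m)$ and $a=z_0/L$. Define a linear map $(z,\xi)\mapsto A(z,\xi)\in\mathbb R^N$, with $\xi\in\mathbb R^m$, by four groups of margins.

| Group | Rows | Margins | Location on the loss |
|---|---|---|---|
| 1 | $N_1$ | $Ba\mathbf 1+D_{N_1}Wz_1/\sqrt2$ | at the hinge |
| 2 | $N_2$ | $D_{N_2}Wz_1/\sqrt2$ | at the decision boundary |
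| 3 | $N_3$ | $\varsigma Sa\mathbf 1+D_{N_3}(Wz_2+W_\perp\xi)$ | where it is nearly affine |
| 4 | $N_4$ | $a\mathbf 1$ | where it is decreasing |

Vectors in the range of $D_M$ sum to zero. Hence
$$\|A(z,\xi)\|_2^2=\chi z_0^2+\|z_1\|_2^2+\|z_2\|_2^2+\|\xi\|_2^2$$
for a known $\chi>0$. Let $\tilde Z$ be the matrix of $(x,\xi)\mapsto A(Ux,\xi)$, and let $e_0$ be the unit vector of the coordinate $z_0$. Its Gram matrix is
$$H=\operatorname{diag}\big(I+(\chi-1)U^Te_0e_0^TU,\ I\big)\succ0.$$
The data matrix is
$$Z=\big[\Lambda\tilde ZH^{-1/2},\ 0\big]\in\mathbb R^{N\times n},$$
where $\Lambda$ is a large deterministic scale chosen below.

The matrix $Z^TZ=\operatorname{diag}(\Lambda^2I,0)$ does not depend on $U$, so the solution of (1.2) is determined by $Z^Tv$. The single product $U^Te_0$ determines $H$. Therefore $K$ queries to $Z$ can be simulated with $2K+1\le m/100-1$ products with $U$ or $U^T$. From the output $\beta$, the simulator can also compute $(x,\xi)$ with $Z\beta=A(Ux,\xi)$. Thus Lemma 4.1(b) applies to the output.

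Define
$$F(a)=\Big(\frac1{10}+\omega\Big)a+\frac{N_1}Nh(Ba)+\frac{N_2}N\log2+\frac{N_4}Nh(a).$$
For $a\le1$, we have $F'(a)\le0.11-0.77/(1+e)<-0.09$. Hence $F$ has a minimizer $a^*\ge1$, and
$$F(a)\ge F(a^*)+0.04\qquad\text{for }a\le1/2.\tag{4.3}$$

**Proposition 4.2.** *For sufficiently large $\Lambda$, the following hold.*

*(a) On the event of Lemma 4.1(a), $\Omega^*\le F(a^*)+e^{-S/2}$.*

*(b) Suppose $Z\beta=A(z,\xi)$, and put $r=c_0\|z_1\|_2/\sqrt{2N}$. For every $\lambda\ge0$,*
$$\Omega(\lambda,\beta)\ge F(a)+\frac{Gr}{41}+\frac{\log\cosh r}{200}.$$

*Proof.* (a) Take $z=La^*z^*$ and $b=Ba^*$. Then $z_1=0$ and $\theta b=a^*/10$. By (4.1), we can choose $\xi$ so that every margin in group 3 is within $Sa^*/2$ of $\varsigma Sa^*$. No margin exceeds $b$, so all hinge terms vanish.

In Case II, each row of group 3 has loss at most $e^{-S/2}$. In Case I, the identity $h(t)=-t+h(-t)$ shows that group 3 contributes at most $\omega a^*+e^{-S/2}$ to $\Omega$. The other groups contribute their terms in $F(a^*)$.

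The margin vector has a deterministic bound on its norm, and it equals $Z\beta$ for some $\beta$ with $\|\beta\|_2=\|Z\beta\|_2/\Lambda$. A large $\Lambda$ thus ensures $\|\beta\|_*\le b/\kappa$, whatever the norm.

(b) Let $d=D_{N_1}Wz_1/\sqrt2$. By Jensen's inequality, the logistic terms of group 1 sum to at least $N_1h(Ba)$. Keeping the larger margin in each opposite pair gives
$$\sum_i(Ba+d_i-b)_+\ge\frac{N_1}2(Ba-b)+\frac12\|d\|_1.$$
The left side is nonnegative, and $1/N\ge2\theta/N_1$. Hence, by (4.1),
$$\theta b+\frac1N\sum_i(Ba+d_i-b)_+\ge\theta Ba+\frac{\theta\|d\|_1}{N_1}\ge\frac a{10}+\theta\sqrt{\frac N{N_1}}\;r\ge\frac a{10}+\frac{Gr}{41}.$$
The last step uses $N_1\le1602\max\{\theta N,K\}$.

For group 2, use $h(t)=\log2-t/2+\log\cosh(t/2)$. The margins sum to zero, and their mean absolute value is at least $r\sqrt{N/N_2}\ge2r$. By Jensen's inequality, this group contributes at least $(N_2/N)(\log2+\log\cosh r)$.

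Group 3 contributes at least $\omega a$, since $h(t)\ge\max\{0,-t\}$. Group 4 contributes at least $(N_4/N)h(a)$. Summing proves (b). ∎

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that the following hold for every norm and $1\le K\le c\min\{n,N\}$.*

*(a) If Assumption 2.2 holds and $R(K)\ge C\log(2K)$, then $\mathcal E_K\ge c\min\{1,E(K)\}$.*

*(b) If $\kappa=\infty$, so that (1.1) has no hinge terms, then $\mathcal E_K\ge1/10$ for every $\epsilon>0$.*

*Proof.* Fix an algorithm. Both events of Lemma 4.1 hold with probability at least $0.74$ over $U$ and the algorithm's randomness. By averaging, some fixed $U$ has the same property. It suffices to bound the error on these events.

(a) If the output has $a\le1/2$, apply (4.3). Otherwise, Lemma 4.1(b) and (4.2) give
$$r\ge\frac{c_0L}{20\sqrt{2mN}}=\frac{c_0^2\,S\sqrt{N_3/N}}{400\sqrt2\,m}\ge c_1\frac RK\tag{4.4}$$
for an absolute $c_1>0$. Since $\log\cosh r\ge\min\{r^2,1\}/3$, Proposition 4.2 yields in both cases
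$$\Omega(\lambda,\beta)-\Omega^*\ge c_2\min\{1,E(K)\}-e^{-R/16000}$$
for an absolute $c_2>0$. We have $\min\{1,E(K)\}\ge K^{-2}$. For large $C$, the subtracted term is therefore at most half of the first.

(b) Use Case II with $N_1=4m$ and $B=0$, and let $S$ be a free large parameter. Put
$$F_0(a)=\frac{N_1+N_2}N\log2+\frac{N_4}Nh(a).$$
The estimates for the logistic terms in Proposition 4.2 give $\Omega\ge F_0(a)+\frac1{200}\log\cosh r$. Taking $z=Lz^*$ and $\lambda=0.01/\epsilon$ gives $\Omega^*\le F_0(1)+0.02$ for large $S$ and $\Lambda$.

An output with $a\le1/2$ has value at least $F_0(1/2)\ge F_0(1)+0.12$. If $a>1/2$, the first inequality in (4.4) shows that the value is at least $1$ once $S$ is large, whereas $\Omega^*\le\log2$. ∎

**Remark 4.4.** The condition on $R(K)$ holds whenever $K\le c'N/\log^2N$ for a small absolute $c'$, which proves (1.3). The nonzero columns of the hard matrix are orthogonal and have equal length. The lower bound thus persists if $Z^TZ$ is given for free.

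## 5 Comparison with LP-ADMM

The bound in [1] contains the term $\rho\|\mu^*-\mu^0\|_2^2/K$, where $\rho$ is the penalty parameter. This term depends on the data, so there is no conflict with Theorem 4.3. The next result, proved in Appendix A, shows that LP-ADMM itself can be far from optimal.

**Proposition 5.1.** *Let Assumption 2.2 hold, with $\|\cdot\|_*=\|\cdot\|_\infty$, $N\ge10$ and $n\ge2$. There is a matrix $Z$ with the following property. For every $\lambda\ge0$ and all penalties $\rho_k>0$, LP-ADMM started at $\mu^0=w^0=0$ satisfies*
$$\Omega(\lambda,\beta)-\Omega^*\ge\frac1{100}-\frac2N-\frac1{N^2}\sum_{k<K}\frac1{\rho_k}\qquad\text{for all }\beta\in\operatorname{conv}\{\beta^1,\dots,\beta^K\}.$$

The convergence theorem of [1] requires $\rho>(\sqrt3+1)L_f$, where $L_f=1/(4N)$. The error is then at least $1/100-(4K+2)/N$. Accuracy $1/200$ thus takes $\Omega(N)$ solves, against $\mathcal O(N^{1/3}+\kappa/\epsilon)$ in Theorem 3.4.

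For the schedule $\rho_k=10^{-3}\cdot1.05^k$ used in the experiments of [1], the error on this example stays above $0.009$ forever once $N\ge10^4$. The need for $\sum_k1/\rho_k=\infty$ was shown for a related method in [25].

## 6 Conclusion and Future Work

We have determined, up to absolute constants and in the range (1.3), the accuracy achievable for DRLR with the least-squares subproblem on which LP-ADMM is built. The hard instances use very large features, and our bounds do not identify the optimal rate for uniformly bounded features. They also do not cover $\kappa<10\epsilon$ or solves that reweight the samples. It would be useful to attain the rate $E(K)$ with iterations as simple as those of LP-ADMM.

## Appendix A: Technical Proofs

### Proof of Lemma 3.2

We may assume that each $g_j$ is a unit vector. Let $\mathcal B=\{x:|\langle g_j,x\rangle|\le6\ \forall j\}$. Shifting $Y$ by $z'$ and $Y'$ by $z''$ in the joint density gives
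$$\Pr(Y+Y'-z'-z''\in\mathcal B)\ge e^{-\|z'\|_1-\|z''\|_2^2/2}\ \mathbb E\big[\mathbf 1_{\{Y+Y'\in\mathcal B\}}e^{-\langle Y',z''\rangle}\big].$$
By the symmetry $(Y,Y')\mapsto(-Y,-Y')$, the exponential inside the expectation can be replaced by $\cosh\langle Y',z''\rangle\ge1$. It remains to show that $\Pr(Y+Y'\in\mathcal B)\ge e^{-T/6}$.

For a standard normal variable $X$ and $t>0$,
$$\Pr(\sqrt t\,|X|\le1)\ge e^{-2t}.\tag{A.1}$$
For $t\le1/2$, Chebyshev's inequality gives the lower bound $1-t\ge e^{-2t}$. For $t\ge1/2$, use the concavity of $x\mapsto\Pr(|X|\le x)$ and $\Pr(|X|\le\sqrt2)\ge1/2$. These give the lower bound $1/(2\sqrt{2t})\ge1/(1+2t)\ge e^{-2t}$.

Comparing characteristic functions shows that $Y+Y'$ has the law of $(\sqrt{1+2\Gamma_i}\,X_i)_{i\le N}$. Here the $\Gamma_i$ are exponential with mean one, the $X_i$ are standard normal, and all are independent. Given $\Gamma$, the variable $\langle g_j,Y+Y'\rangle/6$ is Gaussian with variance $t_j=\sum_ig_{ji}^2(1+2\Gamma_i)/36$, and $\mathbb Et_j=1/12$. By (F2), (A.1) and Jensen's inequality,
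$$\Pr(Y+Y'\in\mathcal B)\ge\mathbb E\,e^{-2\sum_jt_j}\ge e^{-T/6}.\qquad∎$$

### Proof of Lemma 4.1

A uniformly random line in $\mathbb R\times\mathbb R^m$ is spanned by a standard Gaussian vector $(X_0,X)$. Write its generator as $(1,y)$ with $y=X/X_0$. Then
$$\Pr(\|y\|_2>10\sqrt m)\le\sqrt{\frac2\pi}\,\frac{\mathbb E\|X\|_2}{10\sqrt m}\le0.08.\tag{A.2}$$

(a) Let $V$ be the range of $U$. Almost surely, $V\cap\{z_1=0\}$ is a line. Its law is invariant under orthogonal transformations of $(z_0,z_2)$, so (A.2) applies.

(b) We compare $V$ with a random subspace of one dimension less.

**Step 1: Reduction to projections.** Let $P$ be the orthogonal projector onto $V$. Given $V$, the map $U:\mathbb R^{m+1}\to V$ is a uniformly random isometry. A simulator can sample it as needed. It stores orthonormal families $(x_i)$ and $(u_i)$ with $Ux_i=u_i$, and answers by linearity after the following updates.

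- For a product $Ux$ with $x\notin\operatorname{span}(x_i)$, append the normalized new component of $x$. Pair it with the normalized component of $Pg$ orthogonal to the stored $u_i$, where $g$ is a fresh standard Gaussian vector.
- For a product $U^Tv=U^TPv$, compute $Pv$. If $Pv\notin\operatorname{span}(u_i)$, append its normalized new component. Pair it with a uniform unit vector orthogonal to the stored $x_i$.

By orthogonal invariance, the unsampled part of $U$ remains a uniform isometry between the two orthogonal complements. The simulation is therefore exact. Including the final product $z=Ux$, it makes at most $m/100$ queries to $P$.

The same procedure is well defined when $V$ is instead uniform of dimension $m$. Its output $z$ still lies in $V$.

**Step 2: The two dimensions are hard to distinguish.** Let $\dim V=d\in\{m,m+1\}$, and fix the randomness of the algorithm and the simulator. The projector is known on the span of earlier queries and answers. We may thus assume that each query $q$ is a unit vector orthogonal to this span.

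After $j$ queries, the span is almost surely $P$-invariant, has dimension $2j$, and meets $V$ in dimension $j$. Given the transcript, the rest of $V$ is uniform in the orthogonal complement. Indeed, if this holds after $j$ queries, the next answer is
$$Pq=\zeta q+\sqrt{\zeta(1-\zeta)}\,q',\qquad\zeta\sim\operatorname{Beta}\Big(\frac{d-j}2,\frac{2m+1-d-j}2\Big).$$
Here $q'$ is independent of $\zeta$ and uniform among unit vectors orthogonal to $q$ and the earlier span. The plane spanned by $q,q'$ is $P$-invariant and meets $V$ in a line. Orthogonal invariance on the remaining complement completes the induction.

Only the law of $\zeta$ depends on $d$. With $\nu=(m-j)/2$, it is $\operatorname{Beta}(\nu+\frac12,\nu)$ for $d=m+1$ and $\operatorname{Beta}(\nu,\nu+\frac12)$ for $d=m$. The likelihood ratio is $\sqrt{\zeta/(1-\zeta)}$. The Kullback–Leibler divergence of one answer is therefore
$$\frac12\mathbb E\log\frac\zeta{1-\zeta}\le\frac12\log\mathbb E\frac\zeta{1-\zeta}=\frac12\log\frac{\nu+1/2}{\nu-1}\le\frac3{2(m-j-2)}\le\frac2m.$$
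By the chain rule, the transcripts have divergence at most $0.02$. By Pinsker's inequality, the two laws of $z$ are within $0.1$ in total variation.

**Step 3: The smaller subspace contains no good vector.** For $d=m$, write $V$ as the range of a standard Gaussian matrix with row blocks $g^T,M_1,M_2$, where $M_1,M_2\in\mathbb R^{m\times m}$. Every $z\in V$ satisfies $z_0=\langle M_1^{-T}g,z_1\rangle$.

The vector $(1,-M_1^{-T}g)$ spans the kernel of the Gaussian matrix $[g,M_1^T]$, which is a uniformly random line. By (A.2), with probability at least $0.92$, all $z\in V$ satisfy $|z_0|\le10\sqrt m\,\|z_1\|_2$. By Step 2, the output for $d=m+1$ satisfies this inequality with probability at least $0.82$. ∎

### Proof of Proposition 5.1

Let $M=N/50$, and define the orthogonal vectors
$$d=(-2M,-M,1,\dots,1),\qquad e=(-1,2,0,\dots,0).$$
Take $Z=\kappa N\,[d,e,0,\dots,0]$ and write $Z\beta=ad+te$. Put $F(a)=(1-2/N)h(a)+(\theta+0.05)a$.

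The first two rows have total loss at least $3Ma-t$. For the other rows, $\theta b+(1-2/N)(a-b)_+\ge\theta a$. Hence
$$\Omega(\lambda,\beta)\ge F(a)+0.01a-t/N.$$
The function $F(a)+0.01a$ has negative derivative at $1$, so its minimizer satisfies $\bar a\ge1$. The choice $a=b=\bar a$, $t=M\bar a/2$ is feasible. Its first two margins are $-2.5M\bar a$ and $0$, so its value is at most $F(\bar a)+2/N$. Therefore
$$\Omega(\lambda,\beta)-\Omega^*\ge\frac1{100}-\frac{2+|t|}N.\tag{A.3}$$

It remains to show that the first $K$ iterates satisfy $|t|\le\bar t:=N^{-1}\sum_{k<K}\rho_k^{-1}$. In LP-ADMM, $\beta^{k+1}$ solves (1.2) with $v=\mu^k+w^k/\rho_k$, and the multiplier update gives
$$\mu^{k+1}=Z\beta^{k+1}+(w^{k+1}-w^k)/\rho_k.$$
The optimality condition of the $\mu$-update gives $-Nw_i^{k+1}\in h'(\mu_i^k)+[0,1]$. Thus $|\langle e,w^k\rangle|\le3/N$ for all $k$.

Because the columns are orthogonal, $t^{k+1}$ equals $\langle e,\mu^k+w^k/\rho_k\rangle/5$ clipped to $[-\kappa N\lambda,\kappa N\lambda]$. If $\kappa N\lambda\le\bar t$, we are done. Otherwise, as long as no clipping has occurred,
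$$\langle e,\mu^{k+1}\rangle=\langle e,\mu^k\rangle+\langle e,w^{k+1}\rangle/\rho_k.$$
For $k<K$, the unclipped value of $t^{k+1}$ then has magnitude at most $\frac3{5N}\sum_{j\le k}\rho_j^{-1}\le\bar t$. By induction, no clipping occurs and $|t^k|\le\bar t$ for $1\le k\le K$. This bound passes to convex combinations, and (A.3) completes the proof. ∎
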